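# The Complexity of Fitzpatrick Losses for Conditional Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitzpatrick losses are convex losses that lie below Fenchel-Young losses and have the same link function. The known instances are cheap to evaluate: for the soft argmax link, one scalar equation suffices. How far does this extend to structured outputs? In this paper, we answer this question for conditional random fields (CRFs), by classifying all factor graphs. Assuming P ≠ NP, the Fitzpatrick CRF loss can be computed to accuracy $\varepsilon$ in time polynomial in the input length $N$ and in $\log(1/\varepsilon)$ if and only if the factors are disjoint. It can be computed in time polynomial in $N$ and $1/\varepsilon$ if and only if the factor graph is hierarchical. For chains, the two transitions occur at lengths three and four. For every non-decomposable factor graph, the best additive error achievable in polynomial time is $\Theta(\log N)$. We also show that the gradient is NP-hard to approximate on linear chains, even when the target is a single labeled sequence. The ordinary CRF loss is tractable in all these cases.

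## 1 Introduction

A loss function is useful for learning only if we can evaluate it and differentiate it. For Fenchel-Young losses [3], both operations reduce to a convex problem. Rakotomandimby, Chancelier, De Lara and Blondel [18] proposed Fitzpatrick losses as a tighter alternative, and derived the counterparts of the sparseMAP and logistic losses. The first needs one Euclidean projection and covers structured outputs. The second needs a bisection, but treats the labels as an unstructured set. The structured version of the logistic loss is the CRF loss [14]. Can its Fitzpatrick counterpart be computed whenever the CRF loss can?

In this paper, we show that it cannot, and we determine where the boundary lies. Earlier work on computing Fitzpatrick functions gives closed forms [1], grid algorithms on the real line [9], and lower estimates based on resolvents [2, 4, 5]. The difficulty of the computation is noted informally in [2, Remark 4.4]. We are not aware of a published complexity lower bound. Our contributions are as follows.

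- We show that the high-accuracy computation of [18] extends exactly to factor graphs with disjoint factors.
- We give an approximation scheme for hierarchical factor graphs, and show that no other factor graph has one.
- We give an algorithm with additive error $O(\log N)$ for every factor graph. This order is optimal for non-decomposable graphs. Under a stronger hypothesis than P ≠ NP, it is nearly optimal for all non-hierarchical graphs.
- We show that, on linear chains with a single labeled sequence as target, approximating one coordinate of a subgradient within a constant is NP-hard.

| Factor graph | Example | Achievable | Ruled out |
|---|---|---|---|
| Disjoint | Chain of length 2 | Time $\mathrm{poly}(N,\log\frac1\varepsilon)$ | |
| Hierarchical, not disjoint | Chain of length 3 | Time $\mathrm{poly}(N,\frac1\varepsilon)$ | Time $\mathrm{poly}(N,\log\frac1\varepsilon)$ |
| Decomposable, not hierarchical | Chain of length 4 | Error $O(\log N)$ | Time $\mathrm{poly}(N,\frac1\varepsilon)$; error $(\log N)^{1-\gamma}$ † |
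| Not decomposable | Triangle | Error $O(\log N)$ | Error $\delta\log N$ |

**Table 1.** Complexity of the Fitzpatrick CRF loss for a fixed factor graph and a growing label set. Errors refer to polynomial time. The entry † assumes Almost-ETH (Section 2.3), and the other lower bounds assume P ≠ NP.

## 2 Background

### 2.1 Fenchel-Young and Fitzpatrick losses

We write $[K]:=\{1,\dots,K\}$ and $\log_+t:=\max\{\log t,0\}$. We use $H$ for the Shannon entropy and $h_2$ for the binary entropy.

A proper convex l.s.c. function $\Omega$ generates the **Fenchel-Young loss**
$$L_{\Omega\oplus\Omega^*}(y,\theta):=\Omega(y)+\Omega^*(\theta)-\langle y,\theta\rangle .$$
The **Fitzpatrick function** [8] of $\partial\Omega$ and the **Fitzpatrick loss** [18] are
$$F[\partial\Omega](y,\theta):=\sup_{(y',\theta')\in\partial\Omega}\langle y-y',\theta'\rangle+\langle y',\theta\rangle,\qquad L_{F[\partial\Omega]}(y,\theta):=F[\partial\Omega](y,\theta)-\langle y,\theta\rangle .$$
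Both losses are convex in $\theta$, and $0\le L_{F[\partial\Omega]}\le L_{\Omega\oplus\Omega^*}$.

### 2.2 Conditional random fields

A **factor graph** $\mathcal G$ is a family of nonempty subsets, called factors, that covers a finite set $V$ of variables. Without loss of generality, no factor contains another. The **chain of length $T$** has factors $\{t,t+1\}$ for $1\le t<T$.

Let $X:=[K]^V$ be the set of labelings. The feature vector $\varphi(x)$ has a coordinate $\mathbf 1[x_C=z]$ for each $C\in\mathcal G$ and $z\in[K]^C$. The log-partition function is
$$A(\theta):=\log\sum_{x\in X}\exp\langle\theta,\varphi(x)\rangle .$$
From now on, $\Omega:=A^*$. Its domain is the marginal polytope $\operatorname{conv}\varphi(X)$, its Fenchel-Young loss is the **CRF loss**, and its link $\nabla A$ is marginal inference [3].

We denote by $\mathcal L$ the space of functions $x\mapsto\langle\theta,\varphi(x)\rangle$, which contains the constants. We denote by $\mathcal Q$ the set of positive distributions $Q$ on $X$ such that $\log Q\in\mathcal L$.

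### 2.3 Hard problems

We use the following results. We write $\alpha(\Gamma)$ for the independence number of a graph $\Gamma$, and $e_k(\Gamma)$ for the largest number of edges induced by $k$ vertices.

- **Partition, Independent Set and Balanced Biclique** are NP-complete [10]. The last one asks whether a bipartite graph contains a complete subgraph with $k$ vertices on each side.
- For every $\gamma>0$, approximating $\alpha(\Gamma)$ within a factor $n^{1-\gamma}$ on $n$-vertex graphs is NP-hard [19].
- **Almost-ETH** states that, for every $\gamma>0$, 3SAT on $n$ variables cannot be decided in time $O(2^{n^{1-\gamma}})$. Under this hypothesis, for every $\gamma\in(0,1)$, no polynomial-time algorithm distinguishes $e_k(\Gamma)=\binom k2$ from $e_k(\Gamma)\le 2^{-(\log_2 n)^{1-\gamma}}\binom k2$ [15, Theorem 1].

## 3 The Fitzpatrick CRF loss

### 3.1 Definition and expression

> **Definition 1 (Fitzpatrick CRF loss).** The Fitzpatrick CRF loss of $\mathcal G$ is $L_{F[\partial\Omega]}$ with $\Omega=A^*$. An input to its evaluation problem consists of $K$, a rational target $y\in\operatorname{dom}\Omega$ and a rational score vector $\theta$. We denote the total bit length by $N\ge K$. Errors are additive.

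When $\mathcal G$ is fixed, there are only polynomially many labelings, so the CRF loss can be computed by enumeration. Our lower bounds are therefore unrelated to the cost of inference. They come from the following minimization.

> **Proposition 1 (Expression as a minimization over the model).** Let $P$ be any distribution with $\mathbb E_P\varphi=y$, and define the cost $c(x):=-\langle\theta,\varphi(x)\rangle$. Then $F[\partial\Omega](y,\theta)=-J^\star$, where
> $$J^\star:=\inf_{Q\in\mathcal Q}J(Q),\qquad J(Q):=-\mathbb E_P\log Q+\mathbb E_Q\,c-H(Q).$$

See Appendix A.2 for the proof. With a single factor, $J$ is convex on the simplex. On a chain of length three, $Q=Q_{12}Q_{23}/Q_2$ in terms of its marginals, so $J$ contains the term $+\mathbb E_P\log Q_2$. This term is **concave**. Our reductions for chains turn it into a charge for using a label, in the manner of fixed-charge network flows [12].

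### 3.2 Algorithms and lower bounds

> **Definition 2 (Three classes of factor graphs).** Let $\mathcal G_v$ be the set of factors containing $v$. Two variables are adjacent if they share a factor. We say that $\mathcal G$ is
> 1. **disjoint** if its factors are pairwise disjoint;
> 2. **hierarchical** if any two sets $\mathcal G_u,\mathcal G_v$ are nested or disjoint;
> 3. **decomposable** if the adjacency graph is chordal and each of its cliques lies in a factor.

Each class is contained in the next. We take the hierarchical condition from Dalvi and Suciu [6], who used it for queries on probabilistic databases. The corresponding adjacency graphs are the trivially perfect graphs [11].

> **Proposition 2 (Algorithms).** Fix a factor graph $\mathcal G$. The Fitzpatrick CRF loss can be computed
> 1. with error $\varepsilon$ in time $\mathrm{poly}(N,\log(1/\varepsilon))$, if $\mathcal G$ is disjoint;
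> 2. with error $\varepsilon$ in time $\mathrm{poly}(N,1/\varepsilon)$, if $\mathcal G$ is hierarchical;
> 3. with error $O(\log N)$ in time $\mathrm{poly}(N)$, for every $\mathcal G$.

See Appendix A.3 for the proof. In item 1, the loss is a sum of Fitzpatrick logistic losses, so this case is essentially [18, Proposition 6]. Item 2 uses nested knapsack problems, and item 3 uses linear programming. Our main result gives the corresponding lower bounds.

> **Proposition 3 (Lower bounds).** Fix a factor graph $\mathcal G$ and assume P ≠ NP.
> 1. If $\mathcal G$ is not disjoint, no algorithm has error $\varepsilon$ in time $\mathrm{poly}(N,\log(1/\varepsilon))$.
> 2. If $\mathcal G$ is not hierarchical, no algorithm has error $\varepsilon$ in time $\mathrm{poly}(N,1/\varepsilon)$. For decomposable $\mathcal G$, this remains true when $\|\theta\|_\infty\le\mathrm{poly}(K)$.
> 3. If $\mathcal G$ is not hierarchical and Almost-ETH holds, no polynomial-time algorithm has error $(\log N)^{1-\gamma}$, for any $\gamma\in(0,1)$.
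> 4. If $\mathcal G$ is not decomposable, there is $\delta>0$ such that no polynomial-time algorithm has error $\delta\log N$.

See Appendix A.4 for the proof.

### 3.3 Examples

**Stars.** A star with at least two edge factors is hierarchical but not disjoint. Its loss encodes Partition, and it has an approximation scheme.

**Other trees.** Every other tree is decomposable but not hierarchical. Its loss encodes $\log e_k(\Gamma)$ up to an additive constant. In particular, evaluating the loss with error $o(\log N)$ on a chain of length four would approximate the value of Densest $k$-Subgraph within a factor $n^{o(1)}$.

**Pairwise models with a cycle.** These are not decomposable. Their loss encodes $\log\alpha(\Gamma)$ up to an additive constant, already with three variables.

### 3.4 Lower bound for a single labeled sequence

Proposition 3 uses targets that are label proportions, as in the experiments of [18]. In sequence labeling, the target is usually a vertex $y=\varphi(x)$, and the length of the chain is part of the input. This case is also hard.

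> **Proposition 4 (Hardness of the gradient on linear chains).** Given a chain of length $T$ with $K$ labels, a labeling $x$, integer scores with $\|\theta\|_\infty\le\mathrm{poly}(T,K)$, and a coordinate $e$, it is NP-hard to distinguish between
> - $g_e\le0.1$ for every $g\in\partial_\theta L_{F[\partial\Omega]}(\varphi(x),\theta)$, and
> - $g_e\ge0.9$ for every $g\in\partial_\theta L_{F[\partial\Omega]}(\varphi(x),\theta)$.
>
> Moreover, unless P = NP, $L_{F[\partial\Omega]}(\varphi(x),\theta)$ cannot be computed for rational $\theta$ with error $\varepsilon$ in time $\mathrm{poly}(N,\log(1/\varepsilon))$.

See Appendix A.5 for the proof. By comparison, the forward-backward algorithm gives the CRF loss and its gradient in $O(TK^2)$ operations. The identification of a Fitzpatrick loss with a Fenchel-Young loss [18, Proposition 7] still holds here, but the target-dependent generator need not be convex. Danskin's theorem then expresses the gradient through a maximizer that is hard to find.

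### 3.5 Relation with Jeffreys centroids

Let $P$ be the maximum-entropy distribution with marginals $y$, and let $Q_\theta\propto\exp\langle\theta,\varphi\rangle$. Since $\Omega(y)=-H(P)$, Proposition 1 gives
$$L_{\Omega\oplus\Omega^*}(y,\theta)-L_{F[\partial\Omega]}(y,\theta)=\inf_{Q\in\mathcal Q}\ \mathrm{KL}(P\,\|\,Q)+\mathrm{KL}(Q\,\|\,Q_\theta).$$
Objectives of this form also define Jeffreys centroids. Nielsen solved the histogram case with the Lambert function [16] and proposed fast proxies [17]. Our results classify this minimization over log-linear models. Hardness is known for other entropic problems, such as entropy minimization with given marginals [13]. Here the entropy is maximized, and each of the two divergences is easy to minimize on its own.

## 4 Conclusion

We determined the factor graphs on which the Fitzpatrick CRF loss can be computed to high accuracy, and those on which it has an approximation scheme. The efficient computation of the Fitzpatrick logistic loss stops as soon as two factors overlap.

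Some questions remain. For decomposable graphs that are not hierarchical, our near-logarithmic lower bound relies on Almost-ETH. Items 3 and 4 of Proposition 3 use exponentially large scores, and do not exclude a small constant relative error. Finally, Proposition 4 uses exponentially small differences in the loss, so it leaves open the existence of an approximation scheme for vertex targets.

## A Proofs

By Proposition 1, an instance is specified by a distribution $P$ and a cost $c\in\mathcal L$, and it suffices to study $J^\star$. Changing $c$ by at most $\varepsilon$ pointwise changes $J^\star$ by at most $\varepsilon$, so we may use real costs and round them afterwards. Since $J$ is continuous at distributions that are positive on the support of $P$, we may bound $J^\star$ from above using such limits of elements of $\mathcal Q$.

### A.1 Lemmas

> **Lemma 1 (Forbidding labelings).** Forbid some pairs $(C,z)$, with $C\in\mathcal G$ and $z\in[K]^C$. Let $\nu(x)$ count the forbidden pairs with $x_C=z$, and suppose that $P$ is supported on $X_0:=\{\nu=0\}$. Let $J_0^\star$ be the infimum of $J$ over $\{Q(\cdot\mid X_0):Q\in\mathcal Q\}$. If $B\ge2\|c\|_\infty+\log|X|+\log(1/\varepsilon)$, the instance with cost $c+B\nu\in\mathcal L$ has value in $[J_0^\star-\varepsilon,J_0^\star]$.

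**Proof.** For the upper bound, multiply $Q$ by $e^{-t\nu}$, normalize, and let $t\to\infty$. For the lower bound, write $Q=(1-z)Q_0+zQ_1$, with $Q_0$ on $X_0$ and $Q_1$ on its complement. Since $H(Q)=h_2(z)+(1-z)H(Q_0)+zH(Q_1)$, the new objective is at least
$$J(Q_0)+z\log(1/\varepsilon)-h_2(z)\ \ge\ J(Q_0)-\log(1+\varepsilon).\qquad\square$$

We will therefore forbid labelings of factors freely. In particular, we may give the variables different label sets, or fix all variables outside a set $S\subseteq V$. The latter operation leaves the model of the **trace** of $\mathcal G$ on $S$, whose factors are the maximal sets $C\cap S$.

> **Lemma 2 (Structure of factor graphs).**
> 1. If $\mathcal G$ is hierarchical, its factors are the root-to-leaf paths of a rooted forest on $V$.
> 2. If $\mathcal G$ is hierarchical but not disjoint, some trace is a chain of length 3.
> 3. If $\mathcal G$ is decomposable but not hierarchical, some trace is a chain of length 4.
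> 4. If $\mathcal G$ is not decomposable, some trace is a cycle of length at least 4, or is the family $\mathcal B_r$ of all $(r-1)$-subsets of $r\ge3$ variables.

**Proof.** (1) We may assume that $\mathcal G$ is connected. Choose $u$ with $\mathcal G_u$ maximal. If $\mathcal G_u\ne\mathcal G$, a factor outside $\mathcal G_u$ meets a factor of $\mathcal G_u$ at some $v$. This forces $\mathcal G_v\supsetneq\mathcal G_u$, a contradiction. So $u$ lies in every factor. Make it the root, delete it, and recurse.

(2) Choose distinct factors $C,C'$ and variables $u\in C\cap C'$, $a\in C\setminus C'$, $b\in C'\setminus C$. The sets $\mathcal G_a,\mathcal G_b$ are not nested, so they are disjoint. The trace on $\{a,u,b\}$ is thus a chain.

(3) The factors are the maximal cliques. There are adjacent variables $u,v$, a factor $C$ containing $u$ but not $v$, and a factor $C'$ containing $v$ but not $u$. By maximality, some $a\in C$ is not adjacent to $v$, and some $b\in C'$ is not adjacent to $u$. These four variables are distinct. By chordality, $a$ and $b$ are not adjacent, so the trace is the chain $a,u,v,b$.

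(4) A minimal clique that lies in no factor has trace $\mathcal B_r$ with $r\ge3$. If there is no such clique, there is a chordless cycle of length at least 4. $\square$

The next lemma is our main construction. Let $(U,W,E)$ be a bipartite graph with $E\ne\emptyset$. Let $D$, the set of charged vertices, be either $U$ or $U\cup W$. Let $\rho_i$ for $i\in D$ and $r_e$ for $e\in E$ be rationals in $[1/Z,Z]$, where $Z\ge|U|+|W|$. Let $\sigma$ be an integer with
$$\sigma\ge2\sum_{i\in D}\rho_i,\qquad \sigma\ge C_0\log Z,$$
where $C_0$ is a sufficiently large absolute constant. For a distribution $w$ on $E$, set $w_i:=\sum_{e\ni i}w_e$ and
$$\Phi(w):=\sum_{e\in E}w_e\log\frac{w_e}{r_e}+\sum_{i\in D}\frac{\rho_i}{\sigma}\log_+\frac{e^{\sigma+1}w_i}{\rho_i}.$$
For large $\sigma$, the second sum charges about $\rho_i$ for each vertex in use.

> **Lemma 3 (Fixed charges).** In time polynomial in $\sigma$ and the size of the data, one can construct an instance with forbidden labelings and $\|c\|_\infty=O(e^\sigma)$, together with an explicit constant $\kappa$, such that
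> $$\kappa+\min\Phi-e^{-\sigma/2}\ \le\ J^\star\ \le\ \kappa+\Phi(w)+e^{-\sigma/2}.$$
> The upper bound holds whenever each $w_i$, $i\in D$, is zero or at least $1/Z$. The factor graph is a chain of length 3 if $D=U$, and of length 4 otherwise.

**Proof.**

*Construction.* The chain is $(a,u,v,b)$, with $a,b\in\{0,1\}$, $u\in U\cup\{0\}$ and $v\in W\cup\{0\}$. We allow $(u,v)$ only if $uv\in E$, $u=0$ or $v=0$. We allow $a=1$ only if $u\in D$, and $b=1$ only if $v\in D$. When $D=U$, the variable $b$ is constant and can be dropped.

Set $\lambda:=2e^\sigma/\sigma$, $p_i:=\rho_i/\sigma$ and $p_0:=1-\sum_{i\in D}p_i\ge\frac12$. The target $P$ puts mass $p_0$ on $(0,0,0,0)$, mass $p_u$ on $(1,u,0,0)$ for $u\in U$, and mass $p_v$ on $(0,0,v,1)$ for $v\in W\cap D$. Define
$$c':=\lambda\big(a+b+\mathbf 1[uv\notin E]\big),\qquad c:=c'-\mathbf 1[uv\in E]\log r_{uv},$$
$$\kappa:=p_0\Big(1+\log\frac\lambda{p_0}\Big)+\sum_{i\in D}p_i\Big(1+\log\frac{2\lambda}{p_i}\Big).$$
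We call the labelings $(0,u,v,0)$ with $uv\in E$ free. All others have $c'\ge\lambda$.

*Lower bound.* Given $Q$, let $1-z$ be the mass of the free labelings and let $w$ be the conditional distribution on them. We may assume $J(Q)\le\kappa+\min\Phi=O(\sigma)$. Since $J(Q)\ge\lambda z-O(\log Z)$, we get $z=O(\sigma^2e^{-\sigma})$.

For $u\in U$, set
$$s:=Q(1,u,0,0),\qquad s':=Q(0,u,0,0),\qquad s'':=\sum_{v:\,uv\in E}Q(1,u,v,0),\qquad m:=(1-z)w_u .$$
The ratio $Q(1,u,v,0)/Q(0,u,v,0)$ does not depend on $v$, so $s's''=sm$. The labelings counted in $s,s',s''$ contribute to $-\mathbb E_P\log Q+\mathbb E_Qc'$ the amount
$$\begin{aligned}-p_u\log s+\lambda(2s+s'+s'')&\ge-p_u\log s+2\lambda s+2\lambda\sqrt{sm}\\ &\ge p_u\Big(1+\log\frac{2\lambda}{p_u}\Big)+p_u\log_+\frac{e\lambda m}{2p_u}.\end{aligned}$$
For the second inequality, drop either $2\lambda s$ or $2\lambda\sqrt{sm}$, minimize over $s$, and keep the larger bound. Note that $e\lambda/(2p_u)=e^{\sigma+1}/\rho_u$.

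The same argument applies to $v\in W\cap D$, and different vertices use disjoint sets of labelings. The labeling $(0,0,0,0)$ contributes at least $p_0(1+\log(\lambda/p_0))$. Finally,
$$\mathbb E_Q(c-c')-H(Q)\ge\sum_ew_e\log\frac{w_e}{r_e}-h_2(z)-O(z\log Z).$$
Summing, and using $\log_+((1-z)t)\ge\log_+t+\log(1-z)$, we obtain $J(Q)\ge\kappa+\Phi(w)-O(\sigma^3e^{-\sigma})$.

*Upper bound.* Consider the measure $g(u,v)\beta_u^a\beta_v^b$ on allowed labelings. We take $g=w$ on $E$, $g(0,0)=p_0/\lambda$, $g(u,0)=g_u$ and $g(0,v)=g_v$, with $g_v=0$ for $v\notin D$. For $i\in D$, there are two cases.

- If $w_i=0$, take $g_i=p_i/(2\lambda\beta_i)$ and let $\beta_i\to\infty$. The contribution of $i$ tends to $p_i(1+\log(2\lambda/p_i))$.
- If $w_i\ge1/Z$, take $g_i=p_i/\lambda$ and $\beta_i=p_i/(\lambda w_i)$. Then $s'=s''=p_i/\lambda$ and $s=p_i^2/(\lambda^2w_i)$. The contribution of $i$ exceeds the bound above, with $m=w_i$, by $2p_i^2/(\lambda w_i)$.

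The labelings $(1,u,v,1)$ contribute $O(Z^2/\lambda)$ to $\mathbb E\,c'$, and the non-free labelings have total mass $O(1/\lambda)$. After normalization, we therefore have $J\le\kappa+\Phi(w)+O(Z^2/\lambda)$. Both errors are below $e^{-\sigma/2}$ when $C_0$ is large. $\square$

> **Lemma 4 (A function with two wells).** For $\sigma\ge8$ and $t\ge0$, let
> $$\psi(t):=t\log t-(1+1/\sigma)t+\sigma^{-1}\log_+(e^{\sigma+1}t),\qquad d(t):=\min\{t,|t-1|,1\}.$$
> Then $\psi(0)=\psi(1)=0$ and $\psi(t)\ge d(t)^2/8-e^{-\sigma/2}$.

**Proof.** We have $\psi(0)=\psi(1)=\psi'(1)=0$, and $\psi''(t)=1/t-1/(\sigma t^2)$ for $t>e^{-\sigma-1}$. On $[\frac12,2]$, $\psi''\ge\frac14$, so $\psi(t)\ge(t-1)^2/8$. By convexity on $[1/\sigma,\infty)$, it follows that $\psi\ge\frac18$ on $[2,\infty)$ and $\psi\ge\frac1{32}$ on $[1/\sigma,\frac12]$.

On $[e^{-\sigma},1/\sigma]$, $\psi$ is concave and $\psi(e^{-\sigma})\ge1/(2\sigma)$. Hence $\psi(t)\ge\min\{\frac1{32},\frac1{2\sigma}\}\ge t^2/8$ there. On $[0,e^{-\sigma}]$, we have $\psi(t)-t^2/8\ge-(\sigma+3)e^{-\sigma}\ge-e^{-\sigma/2}$. $\square$

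The last lemma concerns a small acyclic network, which we call a **block**. It has three target edges $s\to d_0\to d_1\to s'$, each of cost $\lambda$. For $b\in\{0,1\}$, it also has three edges $s\to d_b\to o_b\to s'$ of cost zero. There are thus two parallel edges from $s$ to $d_0$, and eight paths from $s$ to $s'$.

For a positive Markov law $Q$ on these paths, let $f_1,f_2,f_3$ be the probabilities of using the three target edges. Let $Q(v)$ be the probability of visiting a node $v$, and write $m_b:=Q(d_b)$. When $P$ is the point mass on the target path,
$$J(Q)=-\log\frac{f_1f_2f_3}{m_0m_1}+\lambda(f_1+f_2+f_3)-H(Q).$$
Let $\pi(v)$ be the expected cost minus the entropy of the path from $v$ to $s'$.

> **Lemma 5 (A block has two optimal states).** Let $\lambda$ be large and $\zeta:=\lambda^{-1/2}\log\lambda$. Every $Q$ with $J(Q)\le J^\star+1/\lambda$ has a state $b\in\{0,1\}$, meaning that
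> $$Q(o_b)=1-O(\zeta),\quad Q(o_{1-b})=O(\zeta),\quad \pi(s)=2+O(\zeta),\quad \pi(d_b)=1+O(\zeta),\quad \pi(d_{1-b})\ge\lambda/2 .$$
> The infimum $J^\star$ is approached by laws in either state.

**Proof.** Suppress the nodes $o_b$. Reversing all edges, and exchanging $s\leftrightarrow s'$ and $d_0\leftrightarrow d_1$, preserves the block, its Markov laws and $J$. This symmetry exchanges $f_1\leftrightarrow f_3$ and $m_0\leftrightarrow m_1$. We first assume $m_0\ge m_1$. Every path visits $d_0$ or $d_1$, so $m_0\ge\frac12$.

The limiting law with $m_0=1$, $f_1=1/\lambda$ and $f_2=f_3=m_1=1/(2\lambda)$ shows that $J^\star\le2+\log(2\lambda^2)$. Since $H(Q)\le\log8$, this gives $f_1+f_2+f_3=O(\lambda^{-1}\log\lambda)$. Using $\lambda f-\log f\ge1+\log\lambda$ three times, it also gives $m_1=O(1/\lambda)$. The zero-cost path through $o_0$ therefore has probability at least $1-m_1-f_1=1-O(\lambda^{-1}\log\lambda)$. Hence $H(Q)$ and $-\log m_0$ are $O(\zeta^2)$.

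Let $f^-:=\min\{f_2,f_3\}$, $f^+:=\max\{f_2,f_3\}\le m_1$ and $\chi(t):=t-1-\log t$. We have the identity
$$J(Q)-2-\log(2\lambda^2)=\chi(\lambda f_1)+\chi(2\lambda f^-)+\lambda(f^+-f^-)+\log\frac{m_1}{f^+}+\log m_0-H(Q).$$
The first four terms on the right are non-negative, so each is $O(\zeta^2)$. Therefore $m_0$, $\lambda f_1$, $2\lambda f_2$, $2\lambda f_3$ and $2\lambda m_1$ all equal $1+O(\zeta)$. When $m_1\ge m_0$, the mirrored estimates hold.

We obtain state 0 in the first case, and state 1 in the second, by substituting into
$$Q(o_0)=m_0-f_2,\qquad Q(o_1)=m_1-f_3,\qquad \pi(s)=\lambda(f_1+f_2+f_3)-H(Q),$$
$$\pi(d_1)=\lambda\frac{f_3}{m_1}-h_2\Big(\frac{f_3}{m_1}\Big),\qquad \pi(d_0)=\frac{f_2}{m_0}\big(\lambda+\pi(d_1)\big)-h_2\Big(\frac{f_2}{m_0}\Big).$$
The last claim follows from the symmetry. $\square$

### A.2 Proof of Proposition 1 (expression of the loss)

Since $A$ is convex and differentiable, the graph of $\partial\Omega$ is $\{(\nabla A(\theta'),\theta')\}$. Each $\theta'$ defines $Q\in\mathcal Q$ by $\log Q=\langle\theta',\varphi\rangle-A(\theta')$, and every $Q\in\mathcal Q$ arises in this way. With $y'=\nabla A(\theta')=\mathbb E_Q\varphi$,
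$$\langle y-y',\theta'\rangle+\langle y',\theta\rangle=\mathbb E_P\log Q-\mathbb E_Q\log Q-\mathbb E_Qc=-J(Q).\qquad\square$$

### A.3 Proof of Proposition 2 (algorithms)

Constants may depend on $\mathcal G$, and we assume $\varepsilon\le1$. Let $M:=|X|\le N^{|V|}$. We find a rational $P$ by linear programming, and shift $c$ so that $\min c=0$. We have $\|c\|_\infty\le2^{O(N)}$.

Start from a minimizer of $c$, and resample each variable uniformly with probability $1/(1+|V|\|c\|_\infty)$. This product distribution shows that $J^\star\le O(N)$. We will also use $\mathbb E_Qc\le J(Q)+\log M$.

**Disjoint graphs.** The objective is a sum over the factors of convex functions on separate simplices. Mixing each factor's distribution with the uniform one, with weight $\beta:=\varepsilon2^{-C_1N}$ for a large constant $C_1$, increases $J$ by at most $\varepsilon/4$. On the resulting truncated simplices, the Lipschitz constant is $2^{O(N)}/\varepsilon$. The ellipsoid method [7] then has the required running time.

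**Hierarchical graphs.** Use the forest of Lemma 2, and let $\mathrm{an}(v)$ be the set of strict ancestors of $v$. Summing out the variables from the leaves upwards shows that $\mathcal Q$ consists of the products $\prod_vq_v(x_v\mid x_{\mathrm{an}(v)})$ of positive conditional distributions. Minimizing them out in the same order gives a decomposition $c=\sum_vc_v(x_{\mathrm{an}(v)},x_v)$ with $c_v\ge0$.

Let $q$ be any family of positive tables, whose rows $q_v(\cdot\mid h)$ need not sum to one. For a labeling $h$ of $\mathrm{an}(v)$, let $m(h)$ be the product of the entries of $q$ along $h$. Define
$$\widehat J(q):=\sum_{v,h,l}\Big[-P(h,l)\log q_v(l\mid h)+m(h)\,q_v(l\mid h)\big(\log q_v(l\mid h)+c_v(h,l)\big)\Big],$$
where $P(h,l)$ denotes a marginal of $P$. If $q$ is normalized and has law $Q$, then $\widehat J(q)=J(Q)$. If moreover $q'$ is entrywise within a factor $e^{O(\eta)}$ of $q$, with $\eta\le1$, a termwise comparison gives
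$$|\widehat J(q')-J(Q)|\le O(\eta)\big(1+H(Q)+\mathbb E_Qc\big)\le O(\eta)\big(1+J(Q)+2\log M\big).\tag{1}$$

Take $\eta:=\varepsilon/(C_2N)$ for a large constant $C_2$. Call a row $(q_l)_{l\in[K]}$ admissible if its entries lie in $\{e^{-j\eta}:j\in\mathbb N\}\cap[\beta/(3K),1]$ and
$$(1-2\eta)K/\eta\ \le\ \sum_l\lfloor Kq_l/\eta\rfloor\ \le\ K/\eta .$$
An admissible row has sum in $[1-2\eta,1+\eta]$. Applying (1) to the normalized tables shows that admissible tables have $\widehat J\ge J^\star-O(\eta N)$.

Conversely, take $Q$ with $J(Q)\le J^\star+\varepsilon/4$, and mix each of its rows with the uniform row, with weight $\beta$. The new law dominates $(1-\beta)^{|V|}Q$. By concavity of $H$, its objective is larger by at most $\varepsilon/4$. Rounding its entries down to the grid gives admissible rows, and changes the objective by $O(\eta N)$ by (1). Thus the minimum of $\widehat J$ over admissible tables is within $3\varepsilon/4$ of $J^\star$.

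This minimum is the sum of $R_v(\emptyset,1)$ over the roots $v$, where
$$R_v(h,m):=\min_{(q_l)\text{ admissible}}\ \sum_l\Big[-P(h,l)\log q_l+mq_l\big(\log q_l+c_v(h,l)\big)+\sum_{v'\text{ child of }v}R_{v'}\big((h,l),mq_l\big)\Big].$$
The argument $m$ is a product of at most $|V|$ grid values, so it takes $\mathrm{poly}(N,1/\varepsilon)$ values. Each minimization is separable in $l$, apart from one constraint on an integer sum bounded by $K/\eta$. The usual knapsack recursion solves it in polynomial time, and polynomially many bits of precision suffice.

**All graphs.** For each $x$, compute an integer $\ell(x)$ with $0\le\ell(x)-\log(1+c(x))\le2$. For each $\bar x\in X$, solve the linear program
$$\mathrm{LP}(\bar x):=c(\bar x)+\min\{\mathbb E_P\xi:\ \xi\in\mathcal L,\ \xi(\bar x)=0,\ \xi(x)\ge\ell(x)\text{ for all }x\ne\bar x\}.$$
It is feasible, because the Hamming distance $\Delta$ to $\bar x$ belongs to $\mathcal L$. We claim that $\min_{\bar x}\mathrm{LP}(\bar x)=J^\star+O(\log N)$.

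Given a feasible $\xi$, take $Q\propto\exp(-\xi-\Delta\log M)$. Its normalizing constant lies in $[1,2]$, and $\mathbb E_Qc\le c(\bar x)+1$. Hence $J^\star\le\mathrm{LP}(\bar x)+|V|\log M+2$.

Conversely, let $J(Q)\le J^\star+1$, so that $\mathbb E_Qc\le B$ for some $1\le B=O(N)$. The set $\{x:Q(x)\ge1/(M(B+1))\}$ has mass at least $B/(B+1)$. Its cheapest element $\bar x$ therefore satisfies $c(\bar x)\le\mathbb E_Qc+1$. Since $Q(x)(1+c(x))\le B+1$ for all $x$, the function
$$\xi:=\log Q(\bar x)-\log Q+\big(2+\log(M(B+1)^2)\big)\Delta$$
is feasible. It gives $\mathrm{LP}(\bar x)\le J(Q)+O(\log N)$. $\square$

### A.4 Proof of Proposition 3 (lower bounds)

By Lemmas 1 and 2, it suffices to prove item 1 for the chain of length 3, items 2 and 3 for the chain of length 4, and item 4 for $\mathcal B_r$. Indeed, item 2 implies item 1 for non-hierarchical graphs, and item 4 implies the other items for non-decomposable graphs. A cycle $x_1,\dots,x_t$ reduces to $\mathcal B_3$ by forcing $x_3=\dots=x_t$.

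**Item 1: chain of length 3.** Take a Partition instance, with positive integers $a_1,\dots,a_n$ of even sum $2B$. Apply Lemma 3 with $D=U=[n]$, a single vertex in $W$ joined to all of $U$, and $\rho_i=r_i=a_i/B$. Set $Z=2B+1$ and $\sigma=\lceil C_0\log Z\rceil$. With $t_i:=w_i/\rho_i$,
$$\Phi(w)=1+\frac1\sigma+\sum_i\rho_i\psi(t_i).$$
If some subset sums to $B$, its indicator vector is a valid choice of $t$. Then $J^\star\le\kappa+1+1/\sigma+e^{-\sigma/2}$.

Otherwise, every $w$ has $d(t_i)\ge1/(4B)$ for some $i$. If it did not, rounding $t$ would change $\sum_ia_it_i=B$ by less than $\frac12$ and produce a solution. Lemmas 3 and 4 then give
$$J^\star\ge\kappa+1+\frac1\sigma+\frac1{128B^3}-3e^{-\sigma/2}.$$
For large $C_0$, error $\varepsilon=1/(1000B^3)$ separates the two cases. Both $N$ and $\log(1/\varepsilon)$ are polynomial in the size of the Partition instance.

**Item 2: chain of length 4.** Take a Balanced Biclique instance with $n$ vertices per side. We may assume $n/2\le k\le n$. To arrange this, add to each side $n$ vertices adjacent to the whole opposite side, and increase $k$ by $n$.

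Apply Lemma 3 with $D=U\cup W$, $\rho_i=1/k$, $r_e=1/k^2$, $Z=2n^2$ and $\sigma=\lceil C_0\log Z\rceil$. With $t_i:=kw_i$,
$$\Phi(w)=2+\frac2\sigma+I(w)+\frac1k\sum_{i\in D}\psi(t_i),\qquad I(w):=\sum_{uv\in E}w_{uv}\log\frac{w_{uv}}{w_uw_v}\ge0 .$$
The uniform distribution on a biclique with $k$ vertices per side gives $\Phi=2+2/\sigma$.

Suppose that there is no such biclique. If some $d(t_i)\ge1/(2n)$, the sum involving $\psi$ contributes at least $1/(32n^3)-4e^{-\sigma/2}$. Otherwise, since the $t_i$ sum to $k$ on each side, exactly $k$ vertices per side have $t_i>\frac12$. Two of them, $u$ and $v$, lie on opposite sides and are not adjacent. Jensen's inequality gives
$$I(w)\ge-\log\sum_{u'v'\in E}w_{u'}w_{v'}\ge-\log(1-w_uw_v)\ge\frac1{4k^2}.$$
In both cases, $\Phi(w)\ge2+2/\sigma+1/(32n^3)-4e^{-\sigma/2}$. Error $\varepsilon=1/(1000n^3)$ therefore decides the instance. Since $\sigma=O(\log n)$, all scores are polynomially bounded, including the penalties of Lemma 1.

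**Item 3: chain of length 4.** Let $\Gamma$ have $n$ vertices and at least one edge, and let $2\le k\le n$. Let $U$ and $W$ be copies of its vertex set, with $uv\in E$ when $u$ and $v$ are adjacent in $\Gamma$. Apply Lemma 3 with $D=U\cup W$, $\rho_i=1/k$, $r_e=1$, $Z=2n^2$ and $\sigma=\lceil4C_0n\rceil$. Then $N=\mathrm{poly}(n)$. We claim that
$$J^\star=\kappa-\log e_k(\Gamma)+O(1).\tag{2}$$

For the upper bound, take $w$ uniform on the $2e_k(\Gamma)$ edges of $E$ that come from a densest $k$-subgraph. At most $2k$ vertices are charged, each at most $2/k$.

For the lower bound, take any $w$, and set $S:=\{i:w_i\ge n^{-3}\}$ and $t:=\max\{1,|S|/k\}$. Each vertex of $S$ is charged at least $1/(2k)$. By averaging over $k$-subsets, any $s\ge k$ vertices of $\Gamma$ induce at most $2(s/k)^2e_k(\Gamma)$ edges. Thus $S$ spans at most $4t^2e_k(\Gamma)$ edges of $E$. The remaining edges have total mass at most $2n^{-2}$, so $H(w)\le\log(t^2e_k(\Gamma))+O(1)$. Consequently,
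$$\Phi(w)\ge\frac{t-1}2-2\log t-\log e_k(\Gamma)-O(1)\ge-\log e_k(\Gamma)-O(1).$$

By (2), error $(\log N)^{1-\gamma}$ would determine $\log e_k(\Gamma)$ within $O((\log n)^{1-\gamma})$. Under Almost-ETH, this contradicts [15, Theorem 1] with parameter $\gamma/2$.

**Item 4: the factor graph $\mathcal B_r$.** Let $\Gamma$ be a graph on $[n]$, with $n$ large. The variables are $z\in\{0,1\}^{r-2}$ and $u,v\in[n]$. We allow $(u,v)$ only if $u=v$ or $uv$ is an edge. Let $M\le2^{r-2}n^2$ be the number of allowed labelings. Let $P$ be uniform on those with $z\ne0$, each having mass $p\ge1/M$. Set
$$\lambda:=2^{M^3},\qquad c:=\lambda\big(\|z\|_1+\mathbf 1[u\ne v]\big).$$
We claim that
$$J^\star=\log(\lambda/p)-\log\alpha(\Gamma)+O(1).\tag{3}$$

For the upper bound, let $I$ be a maximum independent set. Give mass $p/\lambda$ to each labeling with $z\ne0$. Distribute the remaining mass over the labelings $(0,u,v)$, in proportion to $\eta^{\mathbf 1[u\notin I]+\mathbf 1[v\notin I]}$. Then $\log Q$ is a function of $(z,u)$ plus a function of $(z,v)$, so $Q$ belongs to the model. Letting $\eta\to0$ gives
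$$J^\star\le\log(\lambda/p)+r-(1-1/\lambda)\log|I|.$$

For the lower bound, write $Q(x)=(p/\lambda)e^{s_x}$ for the labelings $x$ with $z\ne0$. Then
$$J(Q)\ge\log(\lambda/p)+1+p\sum_x(e^{s_x}-1-s_x)+\lambda\sum_{u\ne v}Q(0,u,v)-H(Q).\tag{4}$$
We may assume $J(Q)\le\log(\lambda/p)+1$. Since $H(Q)\le\log M$ and $e^s-1-s\ge\max\{0,|s|-1\}$, we obtain
$$|s_x|\le1+M\log M,\qquad Q(0,u,v)\le\lambda^{-1}\log M\quad(u\ne v).$$

Every $f\in\mathcal L$ is a sum of functions that each omit a variable. For every edge $ij$, this implies
$$\sum_z(-1)^{\|z\|_1}\big[f(z,i,i)+f(z,j,j)-f(z,i,j)-f(z,j,i)\big]=0 .$$
Taking $f=\log Q$ gives, for large $n$,
$$Q(0,i,i)\,Q(0,j,j)\le\lambda^{-2}(\log M)^2\exp\big(2^r(1+M\log M)\big)\le M^{-4}.$$
Hence $I:=\{i:Q(0,i,i)>M^{-2}\}$ is independent. Every labeling other than $(0,i,i)$ with $i\in I$ has mass at most $M^{-2}$. It follows that $H(Q)\le\log\alpha(\Gamma)+O(1)$, and (4) proves (3).

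After embedding in $\mathcal G$, the input length satisfies $N\le n^{C_3}$, where $C_3$ depends only on $\mathcal G$. Error $\delta\log N$ with $\delta=1/(5C_3)$ would approximate $\alpha(\Gamma)$ within a factor $O(n^{2/5})$, which is NP-hard [19]. $\square$

### A.5 Proof of Proposition 4 (gradient on linear chains)

We place blocks in series, so that their states encode a Boolean vector. We then add rarely used edges, which break the tie between the states according to a hard objective.

**Boolean objective.** Take an Independent Set instance $(\Gamma,k)$ with vertices $2,\dots,n$, where $k\le n$ and $n$ is large. For $z\in\{0,1\}^n$, let
$$f(z):=2\sum_{i\ge2}z_i-3\sum_{ij\in E(\Gamma)}z_iz_j+z_1\Big(2k-1-3\sum_{i\ge2}z_i\Big).$$
Its maximum is $2\alpha(\Gamma)$ when $z_1=0$, and $2k-1$ when $z_1=1$. After adding a constant, we can write $f(z)=\sum_{i<j}w_{ij}(z_i,z_j)$, with non-negative integers $w_{ij}(b,b')=O(n)$. For $\tau\in\{-1,0,1\}$, set $\mu_\tau:=\max_z\,(f(z)+\tau z_1)$. Then
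$$\alpha(\Gamma)\ge k\ \Rightarrow\ \mu_1-\mu_0=0,\qquad \alpha(\Gamma)<k\ \Rightarrow\ \mu_0-\mu_{-1}=1.\tag{5}$$

**Network.** Concatenate $n$ blocks with $\lambda:=n^{10}$. Block $i$ goes from $s_i$ to $s_{i+1}$ and has inner nodes $d_{i,b}$ and $o_{i,b}$. The target is the path made of all target edges.

Let $\varepsilon>0$ be chosen below. For $i<j$ and $b,b'\in\{0,1\}$, add $w_{ij}(b,b')$ parallel **shortcuts** from $o_{i,b}$ to $d_{j,b'}$, each of cost
$$\log(1/\varepsilon)+2(j-i)-1 .$$
Give the edge $e:=(o_{1,1}\to s_2)$ the cost $-\tau\varepsilon$. Let $J^\star_\tau$ be the infimum of $J$ over the positive Markov laws on paths from $s_1$ to $s_{n+1}$.

**Expansion in $\varepsilon$.** Fix the transition probabilities $q$ at all nodes other than the $o_{i,b}$. They determine the probability $Q_{\rm tar}$ of the target path. Minimizing $J$ over the remaining transitions gives $J(q,\varepsilon):=-\log Q_{\rm tar}+\Pi(s_1)$, where $\Pi(s_{n+1})=0$ and
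$$\Pi(v)=\begin{cases}-\log\sum_{a:\,v\to v'}\exp\big(-c_a-\Pi(v')\big)&\text{if $v$ is some $o_{i,b}$},\\[2pt] \sum_{a:\,v\to v'}q_a\big(c_a+\log q_a+\Pi(v')\big)&\text{otherwise.}\end{cases}$$
The sums range over outgoing edges $a$. This recursion is smooth in $\varepsilon\in[0,1]$. At $\varepsilon=0$ the shortcuts disappear, and $J(q,0)$ is the sum of the $n$ block objectives. Let $\bar J:=\inf_qJ(q,0)$.

Uniformly in $q$, $\tau$ and $\varepsilon\in[0,1]$, we have $|\Pi(v)|\le\mathrm{poly}(n)$. For the upper bound, ignore the shortcuts. For the lower bound, note that costs are at least $-1$ and out-degrees are polynomial. On this range, each of the $O(n)$ steps of the recursion has first and second partial derivatives, in $\varepsilon$ and the values $\Pi(v')$, bounded by $2^{\mathrm{poly}(n)}$. By the chain rule, the first two derivatives of $J(q,\cdot)$ are bounded by an explicit $\Xi=2^{\mathrm{poly}(n)}$, uniformly in $q$.

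Choose $\log(1/\varepsilon)$ to be a polynomially bounded integer with $\varepsilon\Xi\le1/(1000\lambda)$. Taylor's formula gives
$$|J(q,\varepsilon)-J(q,0)+\varepsilon G(q)|\le\varepsilon/1000,\qquad |G(q)|\le\Xi,\tag{6}$$
where, by differentiating the recursion,
$$G(q)=\tau Q(o_{1,1})+\sum_{i<j}\sum_{b,b'}w_{ij}(b,b')\,Q(o_{i,b})\exp\big(\Pi(s_{i+1})-\Pi(d_{j,b'})-2(j-i)+1\big).$$
Here $Q$ and $\Pi$ are evaluated at $\varepsilon=0$.

**Value of the instance.** Suppose that $J(q,0)\le\bar J+1/\lambda$. Lemma 5 assigns a state $z_i$ to every block. The factor $Q(o_{i,b})$ is then $\mathbf 1[z_i=b]+O(\zeta)$. Moreover,
$$\Pi(s_{i+1})-\Pi(d_{j,b'})=2(j-i)-\pi(d_{j,b'})+O(n\zeta),$$
so the exponential factor is $\mathbf 1[z_j=b']+O(n\zeta)$. Therefore
$$G(q)=f(z)+\tau z_1+O(n^4\zeta),$$
and the error is at most $0.01$ for large $n$.

By Lemma 5, every $z$ occurs with $J(q,0)$ arbitrarily close to $\bar J$. By (6), any $q$ with $J(q,0)>\bar J+1/\lambda$ has $J(q,\varepsilon)>\bar J+1/(2\lambda)$, and does not affect the infimum. We conclude that
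$$|J^\star_\tau-\bar J+\varepsilon\mu_\tau|\le0.02\,\varepsilon .\tag{7}$$

**Embedding in a chain.** Give the nodes distinct even times, in topological order. Subdivide every edge into steps of length one, and put its cost on its first step. Use the nodes at time $t$ as the labels of position $t$, and forbid all transitions that are not steps. The allowed labelings are exactly the paths, and the restricted model consists of their positive Markov laws. The target is a single labeling $x$, and both $T$ and $K$ are polynomial in $n$.

Apply Lemma 1 with error $0.01\varepsilon$, using the same integer penalty for the three values of $\tau$. Let $\theta$ be the score vector for $\tau=0$. Its entries are polynomially bounded integers. Let $\mathbf 1_e$ be the coordinate vector of the first step of $e$. The target does not use this step, so (7) and Proposition 1 give
$$\big|L_{F[\partial\Omega]}(\varphi(x),\theta+\tau\varepsilon\mathbf 1_e)-\kappa'-\varepsilon\mu_\tau\big|\le0.03\,\varepsilon ,$$
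where $\kappa'$ does not depend on $\tau$. By convexity, every subgradient $g$ at $\theta$ satisfies
$$\mu_0-\mu_{-1}-0.06\ \le\ g_e\ \le\ \mu_1-\mu_0+0.06 .$$
By (5), $g_e\le0.06$ if $\alpha(\Gamma)\ge k$, and $g_e\ge0.94$ otherwise.

Finally, $\mu_1-\mu_0$ equals 0 in the first case and 1 in the second. Two evaluations of the loss with error $0.1\varepsilon$ therefore also decide the instance, and $\log(1/\varepsilon)$ is polynomial in $n$. $\square$
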